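\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algtext*{EndIf}
\algtext*{EndWhile}
\algtext*{EndFunction}
\newcommand{\eps}{\varepsilon}
\newcommand{\epss}{\frac{1}{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Lift}{\textsc{Lift}}
\newcommand{\etal}{\textit{et al}.}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Streaming Quantiles with Optimal Space\\ for Every Hereditary Class of Arrival Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic comparison-based quantile sketch must store $\Theta(\epss\log\eps n)$ items in the worst case, but only $O(\epss)$ on sorted input.
This paper determines which arrival orders are responsible for the logarithm.
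The \emph{depth} $d$ of a stream is the number of levels of the largest complete binary search tree that it traverses, root first, as a subsequence.
We give a deterministic sketch that is correct on every stream and stores $O(\epss\min\{d\log 2d,\ \log(2+\eps n)\})$ items without knowing $d$ or $n$.
We prove a matching lower bound, which also holds for randomized sketches that never err.
A dichotomy follows. Every infinite class of arrival orders that is closed under taking subsequences has space complexity either $\Theta(\epss)$ or $\Theta(\epss\log\eps n)$.
The second case occurs exactly when the class contains all $231$-avoiding or all $213$-avoiding orders.
\end{abstract}

\section{Introduction}
Quantile sketches let a database or a monitoring system report medians and percentiles of data that it cannot afford to keep.
Their guarantees are stated for the worst arrival order.
Real data often has more structure: it is sorted, merged from a few sorted sources, or produced by traversing an index.
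We ask how much memory such structure can save.

The problem is as follows.
Items $x_1,\dots,x_n$ of a totally ordered universe arrive one at a time.
We take them to be distinct, breaking ties by arrival time.
The rank of a query $q$ is the number of items smaller than $q$, and a sketch must estimate every rank to within $\eps n$.
We work in the comparison model. A sketch may store and discard items, and may compare them with each other and with the query.
Anything else that it remembers depends only on the outcomes of these comparisons.
Space is the number of stored items. We write $\log$ for $\log_2$.

The worst case is well understood.
Manku \etal~\cite{MRL}, building on Munro and Paterson~\cite{MP}, used $O(\epss\log^2\eps n)$ space.
Greenwald and Khanna~\cite{GK} reduced this to $O(\epss\log\eps n)$, and their GK sketch was later simplified by Gribelyuk \etal~\cite{GKKG}.
Hung and Ting~\cite{HT} proved a deterministic lower bound of $\Omega(\epss\log\epss)$, and Cormode and Vesel\'y~\cite{CV} showed that GK is optimal.
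If a constant probability of failure is allowed, the KLL sketch of Karnin \etal~\cite{KLL} answers all queries in $O(\epss\log\log\epss)$ space.
For integers from a bounded universe, Gupta \etal~\cite{GSW} leave the comparison model and use $O(\epss)$ words.

Much less is known about the role of the order.
Ivkin \etal~\cite{ILLKB}, whose paper is our starting point, found that it strongly affects the accuracy of their sketches.
Their sweep-compactor needs only one sweep on a sorted stream, and their experiments show gains on partly ordered data, with shuffled data as the worst case.
Their space bounds, however, do not depend on the order.
There are results for particular orders, such as random order~\cite{GM} and, for relative error, reverse sorted order~\cite{DV}.
For search trees and several optimization problems, forbidding any fixed pattern in the input is known to help~\cite{CGKMS,BKO}.
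We know of no general result of this kind for quantiles.

We show that a single parameter of the order governs the space.
A \emph{$1$-tree} is a single item.
A \emph{$d$-tree} is a sequence $z\,U\,V$, where $z$ is an item and $U,V$ are $(d-1)$-trees, one entirely below $z$ and the other entirely above it.
The \emph{depth} of a stream is the largest $d$ for which some subsequence is a $d$-tree.
Sorted streams have depth $1$, and no stream has depth above $\log(n+1)$.
We prove three results.
\begin{enumerate}
\item One deterministic sketch is correct on all streams, and on streams of depth $d$ it uses space
\[
O\Big(\epss\min\{d\log 2d,\ \log(2+\eps n)\}\Big)
\]
(Theorem~\ref{thm:upper}). This is never asymptotically worse than GK, and for bounded $d$ it matches the offline optimum.
\item The bound is tight in all three parameters (Theorem~\ref{thm:lower}).
The proof is short. It also strengthens the theorem of~\cite{CV}, since it uses only $213$-avoiding streams and applies to the expected space of zero-error randomized sketches.
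\item An infinite class of orders closed under taking subsequences needs $\Theta(\epss\log\eps n)$ space if it contains all $231$-avoiding or all $213$-avoiding orders.
Otherwise it needs only $\Theta(\epss)$ (Theorem~\ref{thm:dichotomy}).
\end{enumerate}
The direction of time matters here.
Preorder traversals of binary search trees are as hard as arbitrary streams, while the same traversals read backwards need only $O(\epss)$ space.

\section{A unified view of previous deterministic solutions}\label{sec:view}
We first recast GK so that the permitted error may vary along the line.
When it does not vary, the structure below is essentially the sketch of~\cite{GKKG}, and Lemmas~\ref{lem:error} and~\ref{lem:size} adapt its analysis.
Pins, lifts and spills are our additions.

The sketch is a sorted list of stored items.
Every item $x$ seen so far has a stored \emph{representative} $r(x)$, and a stored item represents itself.
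The items represented by $e$ form its \emph{group}. We keep only the size $w(e)$ of the group.
The answer to a query $q$ is $\sum_{e<q}w(e)$.
A query equal to an item is treated as lying just below it.

Some stored items are \emph{pins}. These include two permanent sentinels $\pm\infty$ of initial weight $0$.
The open intervals between consecutive pins are \emph{cells}.
Each cell has a \emph{level}, initially $0$, and $F(q)$ is the level of the cell containing $q$.
The \emph{stamp} $\tau(e)$ of an item is the value of $F(e)$ when it arrived.
An unpinned stored item has \emph{capacity} $c(e)=1+F(e)-\tau(e)$.
There are six operations.
\begin{itemize}
\item \textsc{Insert}$(x)$ stores the arriving item with weight $1$.
\item \textsc{Pin}$(e)$ pins $e$. Both new cells keep the old level.
\item \textsc{Tick} adds $1$ to every level.
\item $\Lift(J,g)$ takes an open interval $J$ between two pins and a number $g\ge0$.
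It unpins everything inside $J$. The resulting cell gets the highest level previously found in $J$, plus $g$.
\item \textsc{Compress} takes adjacent unpinned items $e,f$ with $w(e)+w(f)\le c(e)$, where $e$ has the smaller stamp (the earlier arrival in case of a tie).
It deletes $f$ and adds its group to that of $e$.
\item \textsc{Spill}$(f)$ deletes an unpinned item $f$ and adds its group to that of the left endpoint of its cell.
We will only spill groups whose members all arrived after that endpoint.
\end{itemize}
Levels never decrease.
The \emph{position} of an item is its own value if it was never spilled, and otherwise the pin onto which it was last spilled.

\begin{lemma}\label{lem:error}
The answer to $q$ differs by at most $F(q)$ from the number of items whose position is below $q$.
\end{lemma}
\begin{proof}
Say that $x$ \emph{crosses} a point $y$ if its position is below $y$ and $r(x)>y$.
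We show that at most $F(q)$ items cross $q$. Errors in the other direction are bounded in the same way.
Let $a(e)$ be the number of members of the group of $e$ whose position is not $e$.
We maintain two invariants for each stored $e$, taking $\tau=0$ for the sentinels:
(i) at most $\tau(e)$ items cross $e$;
(ii) $\tau(e)+a(e)$ is at most the level on each side of $e$.

Let $e$ be the first stored item above $q$. An item that crosses $q$ either crosses $e$ or is counted in $a(e)$.
So the invariants imply the claim, and the claim gives (i) for a newly inserted item.
A compression moves no representative past a surviving stored item.
It also leaves $a(e)\le c(e)-1=F(e)-\tau(e)$.
After a spill, the spilled items have their representative as their position, so they count in neither invariant.
The remaining operations only raise levels.
\end{proof}

If $r(x)$ is unpinned, we call $c(r(x))$ the capacity of $x$ and $1/c(r(x))$ its \emph{load}.
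If $r(x)$ is a pin, the load of $x$ is $0$.

\begin{lemma}\label{lem:size}
If no compression is possible, the total load is $\Lambda$, and there are $P$ pins, then at most $2\Lambda+2P$ items are stored.
\end{lemma}
\begin{proof}
Pair up consecutive items in each cell, leaving at most one over.
A pair that cannot be compressed has $w(e)+w(f)>\max\{c(e),c(f)\}$, so its two groups have total load above $1$.
\end{proof}

After $\Lift(J,g)$ every stored item in $J$ has capacity at least $1+g$.
While the representative of an item stays unpinned, its capacity never decreases, and it grows by $1$ with each tick.
We measure loads just before ticks.
If such an item starts with capacity at least $1+g$, where $g>0$, then its load summed over the next $T$ ticks is at most
\begin{equation}\label{eq:sum}
\sum_{t=1}^{T}\frac1{g+t}\le\ln\Big(1+\frac Tg\Big).
\end{equation}
We also need the fact that pins isolate the parts of the sketch from each other.

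\begin{lemma}\label{lem:local}
Let the endpoints of an open interval $J$ stay pinned during some period.
Then no group enters $J$ from outside, and a group leaves $J$ only by being spilled onto its left endpoint.
If $J$ is a cell at the start of the period, then the items that arrive in $J$ during the period represent only such items.
\end{lemma}
\begin{proof}
The first claim follows from the definitions.
For the second, the items stored in $J$ at the start have stamps at most the initial level of $J$, and later arrivals have stamps at least this level.
So no earlier item is compressed into a later one.
A spill gives a pin only items that arrived after it.
\end{proof}

\section{Our Contribution}\label{sec:algorithm}
A tick raises the level everywhere, including the places where future items will get their stamps.
A lift can instead give capacity to the items in a region that the stream has left.
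Our sketch guesses which regions these are, and it is arranged so that repeated wrong guesses exhibit a deep tree in the stream.

\subsection{Lazy ticks}
From the lazy compactions of~\cite{ILLKB} we borrow the idea of waiting until a shared memory budget $s$ is exhausted.
After each update we compress as much as possible, and we tick only while the size exceeds $s$.
If $T$ ticks have been made, then
\begin{equation}\label{eq:lazy}
sT\le\sum_{\text{ticks}}(\text{size just before the tick}).
\end{equation}
It therefore suffices to bound the size on average over the ticks.
Without pins or lifts, each item contributes $O(1+\log T)$ to the right side.
Then $s=O(\epss\log\eps n)$ gives $T\le\eps n$, which is the GK bound.
We will use lifts to reduce the average contribution to $O(d\log 2d)$.

\subsection{Workers and slots}
Fix a power of two $D\ge2$, which is our guess for the depth, and let $\eta=1/D$.
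The lifts are made by a tree of \emph{workers} of two kinds, \emph{sweepers} and \emph{forks}.
A worker has an \emph{order} $j\le D$, a \emph{precision} $K>0$, and a \emph{strip} $I$, which is an open interval between two pins.
While it is live it receives the items that arrive in $I$. We write $m$ for the number received so far.
Discarding a worker also discards its descendants.
A worker may give up, and we then say that it \emph{reports}.
A sweeper of order $1$ reports on its first item.

Sweepers live in \emph{slots}. A slot has a strip, an order and a precision, and its strip is a single cell when it is opened.
It passes each of its items to a sweeper with the same parameters, creating one if none is live.
A worker reports as soon as the sweeper in one of its own slots does.

A sweeper \emph{expires} when the number of ticks since its creation reaches $m$.
Its slot then discards it, calls $\Lift(I,0)$, and spills all stored items that it received.
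The strip was a cell just before the sweeper's first item, so by Lemma~\ref{lem:local} the spilled groups contain only items that it received.
Hence these spills are of the permitted kind.
Expiry keeps the number of live workers small.

\subsection{Sharing the precision}
A sweeper maintains a \emph{window} $Z$, the interval where it expects the stream to be complicated.
Initially $Z=I$, and the window only shrinks.

Every worker cuts its items into \emph{epochs}.
The first $2D^4$ epochs have one item each. Then come $D^4$ epochs of length $2$, then $D^4$ of length $4$, and so on.
During an epoch the strip is divided into a lower, a middle and an upper \emph{part}, some of which may be empty.
For a sweeper, the middle part is the window at the start of the epoch, and the other parts are the open intervals of $I$ below and above it.
A fork has a fixed pin in its strip, called its \emph{pivot}. Its lower and upper parts are the two sides of the pivot, and its middle part is empty.

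If every child had the precision of its parent, the total precision would grow exponentially with $D$.
So each part $i$ has a \emph{share} $p_i$, initially $\eta$.
To \emph{close} an epoch of length $\ell$ in which $m_i$ items fell in part $i$, the worker discards its children, recomputes its parts, and lifts each part by $\ell/K$.
It then sets
\begin{equation}\label{eq:share}
p_i\leftarrow(1-\eta^2)\,p_i+\eta^2\,(m_i/\ell+\eta).
\end{equation}
At all times $\eta\le p_i\le1+\eta$ and $\sum_ip_i\le1+3\eta$.
This is exponential smoothing with a floor, in the spirit of tracking the best expert~\cite{HW}.
Memory is also divided online among sub-sketches, by other rules, in~\cite{Elastic}.

The first $D^4$ epochs are a \emph{warm-up}, in which the worker does nothing except close epochs.
In every later epoch, the lower and upper parts are slots of order $j-1$ and precision $p_iK$.
This completes the description of a fork. It remains to describe the middle part of a sweeper.

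\subsection{Sweeping}
The window is handled in \emph{rounds}.
The first round of an epoch starts just after the first item of the epoch falls in $Z$.
To start a round, let $M$ be the total weight of the stored items in $Z$ that arrived in this epoch.
The sweeper calls $\Lift(Z,M/K)$ and pins a weighted median $z$ of these items.
It then creates a fork with strip $Z$, pivot $z$, order $j$ and precision $p_{\mathrm{mid}}K$.

When the fork reports, the sweeper discards it and carries on.
The side of $z$ containing the latest item becomes the new window, the other side is \emph{expelled}, and the next round starts.

By Lemma~\ref{lem:local}, the next value of $M$ is at most $M/2$ plus the number of items that the fork received.
The first round has $M=1$. So over the rounds of one epoch,
\begin{equation}\label{eq:rounds}
\sum M\le2m_{\mathrm{mid}}.
\end{equation}

\subsection{Expelled intervals}
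Items may still arrive in an expelled interval before the epoch ends.
There can be too many such intervals to give each its own slot.
We group them by a binary counter, as in~\cite{MP,MRL}, with geometrically decreasing precisions, as in~\cite{KLL}.

In an epoch of length $\ell$, let $G=\ell/(\eta K)$, and let $b$ be the largest power of two not exceeding $\max\{1,\min\{G,\ell\}\}$.
Cut the epoch into \emph{batches} of $b$ items.
A completed batch becomes a \emph{run}, and two runs of equal length are merged at once.
The intervals expelled during a run $Q$ form at most two open intervals, one on each side of the window. These are the \emph{bands} of $Q$.
The intervals expelled during the incomplete batch likewise form at most two \emph{fresh bands}.
There are three rules.
\begin{enumerate}
\item An expelled interval is lifted by $G$. The fresh band containing it is then lifted by $0$, so that it is one cell.
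\item An item that falls in a fresh band is spilled immediately.
\item When a batch ends, let $Q$ be the run that results from the merges.
The slots of the merged runs are discarded.
Each band of $Q$ is lifted by $g_Q=G\sqrt{|Q|/\ell}$ and becomes a slot of order $j-1$ and precision $|Q|/g_Q$.
\end{enumerate}
Once formed, a run $Q$ survives for at most $|Q|$ further items of the sweeper.
Over any set of runs of distinct lengths,
\begin{equation}\label{eq:geom}
\sum_Qg_Q\le4G,\qquad\sum_Q\frac{|Q|}{g_Q}=\eta K\sum_Q\sqrt{|Q|/\ell}\le4\eta K.
\end{equation}
Hence the live children of any worker have total precision at most $(1+11\eta)K$.
Also $\ell/b\le\max\{1,2\eta K\}$, so a sweeper keeps $O(1+\eta K)$ of its pivots pinned at any time.
Whenever a sweeper is discarded, a lift removes its pins.
Algorithm~\ref{alg:worker} gives the order of the steps.

\begin{algorithm}[ht]
\caption{Update procedure of a worker of order $j$}\label{alg:worker}
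\begin{algorithmic}[1]
\Function{Receive}{$x$}
\State $m\gets m+1$
\State \textbf{if} $j=1$ \textbf{then} report and stop
\If{$m>D^4$}
  \If{$x$ lies in one of this worker's slots}
    \State pass $x$ to the slot; \textbf{if} its sweeper reports \textbf{then} report and stop
  \ElsIf{$x$ lies in a fresh band}
    \State \Call{Spill}{$x$}
  \Else \Comment{$x$ lies in the window}
    \State \textbf{if} there is a fork \textbf{then} pass $x$ to it
    \State \textbf{if} the fork reported \textbf{then} discard it and expel the side not containing $x$
    \State \textbf{if} there is no fork \textbf{then} start a round
  \EndIf
  \State \textbf{if} this is a sweeper and $x$ ends a batch \textbf{then} apply rule 3
\EndIf
\State \textbf{if} $x$ ends an epoch \textbf{then} close the epoch
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{The complete algorithm}
Four lemmas describe what the workers achieve. The first is the only place where the depth enters.

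\begin{lemma}\label{lem:report}
If a sweeper of order $j$ reports, then the items it received contain a $j$-tree.
\end{lemma}
\begin{proof}
This is clear for $j=1$.
Otherwise a sweeper of order $j-1$ in one of its slots has reported, and by induction that child received a $(j-1)$-tree $V$.
By symmetry, let the slot lie above the window.
Let $z$ be the upper endpoint of the window when the child was created.
Then $z$ was the pivot of an earlier round.
That round ended with a report from a sweeper of order $j-1$ that lay below $z$ and was created after $z$ arrived.
This sweeper received a $(j-1)$-tree $U$, and $z\,U\,V$ is a $j$-tree.
\end{proof}

The \emph{owner} of an item is the deepest live worker that received it, if there is one.

\begin{lemma}\label{lem:rise}
There is a number $\rho_D=O(D)$ such that, ticks not counted, a worker and its descendants raise the highest level in its strip by at most $\rho_D\,m/K$.
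\end{lemma}

\begin{lemma}\label{lem:load}
If a worker has lived through $T$ ticks, then the load of the items it owns, summed over these ticks, is $O(m\log D+\eta KT)$.
\end{lemma}

\begin{lemma}\label{lem:spill}
If the sketch has made $T$ ticks in all, then at most $F(q)+T$ items have their value and their position on opposite sides of $q$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:proofs}.
Algorithm~\ref{alg:main} guesses $n$ and $d$ by doubling.
Its \emph{size} is the number of stored items plus the number of live workers, and $C$ is a large absolute constant.

\begin{algorithm}[ht]
\caption{Update procedure of the sketch}\label{alg:main}
\begin{algorithmic}[1]
\Function{Update}{$x$}
\State $n\gets n+1$; \Call{Insert}{$x$}; pass $x$ to the root slot if there is one
\If{$n$ is a power of two or the root sweeper reported} \Comment{start a new attempt}
  \State \textbf{if} $n$ is a power of two \textbf{then} $N\gets n$, $D\gets2$ \textbf{else} $D\gets2D$
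  \State discard all workers and slots; lift the whole line by $\eps N/D$
  \State $H\gets\log(2+\eps N)$; \ $s\gets\frac C\eps\min\{D\log D,H\}$
  \If{$D\log D\le H$}
    \State open a root slot on the whole line, of order $D$ and precision $\rho_D/\eps$
  \EndIf
\EndIf
\State compress while possible
\While{size $>s$}
  \State \textsc{Tick}; handle expiring sweepers, ancestors first; compress while possible
\EndWhile
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\eps<1$. After any $n$ items, Algorithm~\ref{alg:main} with parameter $\eps/15$ answers all rank queries to within $\eps n$.
If these items have depth $d$, it stores $O(\epss\min\{d\log2d,\ \log(2+\eps n)\})$ items and a proportional number of auxiliary numbers.
\end{theorem}
\begin{proof}
We analyze the algorithm with parameter $\eps$.
By Lemma~\ref{lem:report}, $D$ is doubled only when $D\le d$, so $D\le2d$.
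Each update ends with size at most $s$, which gives the space bound.
We now bound the number $T$ of ticks made so far in an attempt. This also shows that the loop terminates.

Stored items that predate the attempt have capacity at least $\eps N/D$.
As $n\le2N$, their groups have load at most $2D/\eps$.

Suppose first that the attempt has a root slot, and that it has seen $n'$ items.
When a root sweeper is created or expires, all other stored items predate the attempt.
So by Lemma~\ref{lem:local} the items without an owner have load at most $2D/\eps$.
The tree of workers has fewer than $2D$ generations, and the live workers of each have total precision at most $(1+11\eta)^{2D}\rho_D/\eps=O(D/\eps)$.
Summing over all workers $A$ of the attempt,
\[
\sum_Am_A\le2Dn',\qquad\sum_A\eta K_AT_A=O(DT/\eps).
\]
A sweeper, its fork and its pins add $O(1+\eta K_A)$ to the size, and expiry ensures that $T_A\le m_A$ for sweepers.
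Inequality~\eqref{eq:lazy} and Lemmas~\ref{lem:size} and~\ref{lem:load} now give
\[
\frac{CD\log D}{\eps}\,T\le O(n'D\log D)+O(DT/\eps).
\]
For large $C$ this implies $T\le\eps n'$.

Suppose next that the attempt has no root slot. Then $D\le2H$, and this is the last attempt for the current $N$.
It sees at most $N$ items, and the load of each, summed over the ticks, is at most $1+\ln T$. Thus
\[
\frac{CH}{\eps}\,T\le2N(1+\ln T)+O(HT/\eps).
\]
For $T=\lfloor\eps N\rfloor+1$ the right side is $O(HT/\eps)$, which is impossible for large $C$. So $T\le\eps N$.

The values of $N$ sum to at most $2n$, so there are at most $3\eps n$ ticks in all.
The lifts that start attempts add at most $2\eps n$ to the highest level.
By Lemma~\ref{lem:rise}, the root sweepers add at most $\eps n$.
Hence $F(q)\le6\eps n$.
By Lemmas~\ref{lem:error} and~\ref{lem:spill}, the error is at most $2F(q)+3\eps n\le15\eps n$.
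\end{proof}

\section{A matching lower bound}\label{sec:lower}
A stream \emph{avoids} a permutation $\pi$ if none of its subsequences has the same relative order as $\pi$.
We write $\Av(\pi)$ for the class of these streams.

Our hard streams come from a stack~\cite{Knuth}.
At time $t$ the item $x_t$ is pushed. Between pushes some items may be popped, and at the end all remaining items are popped.
Values are assigned so that items popped earlier are larger. Thus, for $i<t$,
\begin{equation}\label{eq:stack}
x_i<x_t\quad\text{if and only if}\quad x_i\text{ is still on the stack when }x_t\text{ is pushed.}
\end{equation}
Such a stream avoids $213$, because a popped item never returns.
A sketch sees which of its stored items were popped, but not how many other items went with them.
As in~\cite{HT,CV}, we will find two streams that it cannot tell apart.
In place of their adaptive adversaries we use random pops at all time scales.

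\begin{theorem}\label{thm:lower}
Let $\eps\le1/400$, $n\ge1/\eps$ and $d\ge1$.
Suppose that a comparison-based sketch, possibly randomized, always has error at most $\eps n$ on $213$-avoiding streams of length $n$ and depth at most $d$.
Then on one of these streams, at some time, it stores $\Omega(\epss\min\{d\log2d,\ \log(2+\eps n)\})$ items in expectation.
The same holds with $231$ in place of $213$.
\end{theorem}
\begin{proof}
The last sentence follows by reversing the order of the universe.
Our distribution on streams will not depend on the sketch, so we may fix its coins.

If $s$ items are stored at the end of any stream, then some gap between them holds at least $(n-s)/(s+1)$ other items.
Queries at the two ends of this gap get the same answer, so $s+1\ge1/(3\eps)$.
Now put $k=\lceil1/\eps\rceil$ and $h=d-1$. Let $L$ be the largest integer with $2^Lk\le n$ and $2^L\le h!$.
It remains to prove a bound of $\Omega(L/\eps)$ when $L\ge1$.

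\emph{The distribution.}
Let $N\ge n/2$ be the largest multiple of $2^Lk$ not exceeding $n$.
For each $j=1,\dots,L$, cut the times $1,\dots,N$ into \emph{blocks} of length $2^jk$.
Each block $B$ independently gets a uniform time $t_B$ in its first half, and a coin that shows heads with probability $\lambda=1/(4L)$.
Consider the blocks in order of their last times, shorter ones first.
A block is \emph{eligible} if each of its times lies in fewer than $h$ fired proper sub-blocks. It \emph{fires} if it is eligible and its coin shows heads.
Just after the last push of a fired block $B$, we pop all items pushed at time $t_B$ or later.
Every time then lies in at most $h$ fired blocks.

\emph{The depth is at most $d$.}
In a $213$-avoiding stream, a tree lists every upper subtree before the corresponding lower one.
Let $z_1,\dots,z_{a-1}$ be the first $a-1$ entries of an $a$-tree.
By~\eqref{eq:stack}, $z_i$ stays on the stack throughout its upper subtree and is popped before its lower subtree begins.
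The whole subtree of $z_{i+1}$ is the upper subtree of $z_i$.
So these items are popped by $a-1$ distinct blocks, all of which contain the time of $z_{a-1}$. Hence $a\le h+1=d$.
This argument holds wherever the times $t_B$ lie within their blocks.

\emph{Two indistinguishable streams.}
Let $s_B$ be the number of items from the first half of $B$ that are still stored when $B$ ends.
Their times cut the rest of the first half into at most $s_B+1$ intervals, which we call gaps.
Let $J_B$ be the gap containing $t_B$, or the empty set if there is none.
For every fired block with $J_B\ne\emptyset$, move $t_B$ to the first time of $J_B$. This gives the \emph{low} stream.
Moving each such $t_B$ to the time just after $J_B$ gives the \emph{high} stream.

An item that is stored at some moment was also stored at the end of every finished block containing its time.
Its time therefore lies in none of their gaps, and the moves do not change whether it has been popped.
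By~\eqref{eq:stack} and induction on time, the sketch behaves identically on all three streams.
It also answers identically the query that separates the items popped by blocks from the survivors.
The rank of this query is the number of survivors.

Let $X$ count the times that lie in $J_B$ for some fired $B$ and in no other fired block.
Their items survive in the high stream but not in the low one, and every survivor of the low stream survives in the high one.
Hence $X\le2\eps n\le4\eps N$.

\emph{The expectation of $X$.}
If $B$ is eligible, let $Y_B$ be the set of times in its first half that lie in no fired proper sub-block. Otherwise let $Y_B=\emptyset$.
A block is ineligible with probability at most $2^L\binom Lh\lambda^h\le2^L4^{-h}/h!\le\frac14$.
A given time lies in a fired block with probability at most $L\lambda=\frac14$.
So $\E|Y_B|\ge|B|/4$.

Condition on all blocks considered before $B$. This fixes $Y_B$, $s_B$ and the gaps of $B$.
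With probability at least $\frac34\lambda$, the coin of $B$ shows heads and the coins of all larger blocks containing $B$ show tails.
In that case $B$ contributes $|J_B\cap Y_B|$ to $X$.
Averaging over $t_B$ and using Cauchy--Schwarz,
\[
\E_{t_B}|J_B\cap Y_B|\ \ge\ \frac2{|B|}\sum_{\text{gaps }J}|J\cap Y_B|^2\ \ge\ \frac2{|B|}\cdot\frac{\max\{0,|Y_B|-s_B\}^2}{s_B+1}\ \ge\ \frac{2|Y_B|^2}{|B|(s_B+1)}-2 .
\]
Let $\bar s$ be the expected number of stored items, averaged over the times $1,\dots,N$.
The items counted by $s_B$ are stored throughout the second half of $B$.
The blocks that have a given time in their second half have disjoint first halves.
Therefore $\E\sum_B|B|s_B\le2\bar sN$.
There are at most $\eps N$ blocks, and $\sum_B|B|=LN$.
A second use of Cauchy--Schwarz gives
\[
4\eps N\ \ge\ \E X\ \ge\ \frac3{8L}\left(\frac{\big(\E\sum_B|Y_B|\big)^2}{\E\sum_B|B|(s_B+1)}-\eps N\right)\ \ge\ \frac{3LN}{128(2\bar s+L)}-\frac38\eps N .
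\]
Thus $2\bar s+L\ge L/(200\eps)$, and so $\bar s\ge L/(800\eps)$.
\end{proof}

\section{Classes of arrival orders}
\subsection{Hereditary classes}
A class of orders is \emph{hereditary} if it is closed under taking subsequences, so that filtering a stream keeps it in the class.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be a hereditary class with members of every length, and let $\eps\le1/400$ and $n\ge1/\eps$.
The optimal space of a deterministic comparison-based sketch for the streams of length $n$ in $\mathcal C$ is
\begin{enumerate}
\item $\Theta(\epss\log(2+\eps n))$ if $\mathcal C$ contains $\Av(231)$ or $\Av(213)$, and
\item $\Theta(\epss)$ otherwise, with a constant depending on $\mathcal C$.
\end{enumerate}
If $\mathcal C$ misses a member of $\Av(231)$ and a member of $\Av(213)$, both of length at most $a$, then the space is $O(\epss\,a\log a)$.
Algorithm~\ref{alg:main} attains these bounds without knowing $\mathcal C$.
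\end{theorem}
\begin{proof}
The first case follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower} with $d=n$.
The bound $\Omega(\epss)$ was shown above for every stream.
For the remaining claims it suffices to show that the streams of $\mathcal C$ have depth below $2a$.

Call a tree \emph{lower-first} if it lists the lower subtree first at every node, and define \emph{upper-first} likewise.
In a $231$-avoiding order, the entries below the first entry precede those above it.
By induction, every such order of length at most $a$ occurs in a lower-first $a$-tree.
In the same way, every $213$-avoiding order of length at most $a$ occurs in an upper-first $a$-tree.
So neither kind of $a$-tree occurs in a stream of $\mathcal C$.

We finish with a standard Ramsey argument for trees.
We claim that every $d$-tree contains a lower-first $u$-tree and an upper-first $v$-tree with $u+v\ge d+1$.
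This is clear for $d=1$.
Otherwise let the two subtrees have values $(u_1,v_1)$ and $(u_2,v_2)$, and suppose by symmetry that the lower one comes first.
Then we may take $u=1+\min\{u_1,u_2\}$ and $v=\max\{v_1,v_2\}$, which proves the claim.
In $\mathcal C$ we have $u,v<a$, so $d<2a$.
\end{proof}

For a single forbidden pattern $\pi$ of length at least two, the space is $\Theta(\epss)$ exactly when $\pi$ itself avoids $213$ and $231$.
This means that each entry of $\pi$ is below all later entries or above all of them.
Thus forbidding $123$, $321$, $132$ or $312$ removes the logarithm, while forbidding $213$ or $231$ does not.
The easy classes include the postorder traversals of binary search trees and the interleavings of a bounded number of sorted streams.

\subsection{Shuffled streams}
Depth is a worst-case measure, and a small depth is not the only reason for a stream to be easy.
A shuffled stream typically has depth $\Theta(\log n)$.
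Although shuffling is the worst case in the experiments of~\cite{ILLKB}, an elementary sketch in the style of the q-digest~\cite{SBAS} handles it in optimal space.
By Section~\ref{sec:lower}, no sketch that is always correct can do the same for random stack streams.

\begin{proposition}
For known $n$ there is a deterministic comparison-based sketch that has error at most $\eps n$ on every stream and expected space $O(\epss)$ on a uniformly shuffled stream.
\end{proposition}
\begin{proof}
Store the first $k=\lceil1/\eps\rceil$ items. They cut the line into buckets of generation $1$.
A bucket of generation $i$ counts and discards its first $\lfloor\eps n2^{-i}\rfloor$ items and stores the next $14$.
It passes any later items to the $15$ buckets of generation $i+1$ that these define.
A query lies in at most one bucket of each generation, so the error is at most $\eps n$.

Let $P_i$ be the number of pairs of items that reach a common bucket of generation $i$.
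Given the set of items that reach a bucket, their order is uniform.
Two of $t$ randomly ordered items are adjacent with probability $2/t$.
Hence $\E P_1\le\binom n2\frac2{k+2}\le\eps n^2$ and $\E P_{i+1}\le\E P_i/8$.
A bucket of generation $i$ that has children accounts for at least $(\eps n2^{-i})^2/4$ pairs.
The expected number of such buckets is therefore at most $32\cdot2^{-i}/\eps$, and summing over $i$ gives the claim.
\end{proof}

\section{Conclusion}
The space needed for zero-error quantiles on streams of depth $d$ is $\Theta(\epss\min\{d\log2d,\ \log(2+\eps n)\})$.
As a consequence, the logarithm in the GK bound is either fully needed or entirely avoidable on every hereditary class, and one sketch is optimal on all of these classes.
That sketch is a theoretical construction. Its constants are large, and we have not optimized its update time.
It would be interesting to find a practical version of it.
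It would also be interesting to find one measure of order that covers both bounded depth and noisy inputs such as the trending and Brownian streams of~\cite{ILLKB}.

\appendix
\section{Missing Proofs}\label{app:proofs}

\noindent\textbf{Lemma~\ref{lem:rise}.}
\emph{There is a number $\rho_D=O(D)$ such that, ticks not counted, a worker and its descendants raise the highest level in its strip by at most $\rho_D\,m/K$.}

\begin{proof}
Ticks shift all levels equally, so we ignore them.
Suppose that the children of a worker satisfy the claim with a factor $\rho\ge1$.
We show that the worker satisfies it with the factor $(1+O(\eta))\rho+3$.
This suffices, because sweepers of order $1$ make no lifts and there are fewer than $2/\eta$ generations.
During the warm-up the rise is at most $m/K$.
So let $m>D^4$, and let $\ell^*\le\eta^4m$ be the length of the epoch containing the latest item.

Consider one epoch after the warm-up, before it is closed.
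The rises caused by successive sweepers of a slot add up, so the highest level in the lower or upper part $i$ rises by at most $\rho m_i/(p_iK)$.
By~\eqref{eq:rounds}, the highest level in the window rises by at most
\[
\frac{\rho m_{\mathrm{mid}}}{p_{\mathrm{mid}}K}+\frac{2m_{\mathrm{mid}}}K .
\]
A level in a band exceeds this bound by at most $G$, plus the contributions of a chain of runs of increasing lengths.
A run $Q$ contributes its lift $g_Q$ and at most $\rho g_Q$ from its slot, which has precision $|Q|/g_Q$ and receives at most $|Q|$ items.
By~\eqref{eq:geom} the excess is at most $G+4(1+\rho)G\le9\rho\ell^*/(\eta K)$.
Closing the epoch adds $\ell/K$ to the highest level in each new part.

Now trace the highest level in the strip backwards through the maxima taken by the lifts.
The middle part of an epoch inherits only from the previous window.
The lower or upper part inherits from the same part or from the bands on its side.
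So the trace stays in the middle part for an initial segment of the epochs, possibly empty.
It passes through the bands in at most one epoch, and then stays in one outer part.
Writing $i$ for the part used in each epoch after the warm-up, the rise is at most
\begin{equation}\label{eq:rise}
\frac1K\Big(3m+\frac{9\rho\ell^*}\eta+\rho\sum_{\text{epochs}}\frac{m_i}{p_i}\Big).
\end{equation}

To bound the sum, fix a part and $t$ consecutive complete epochs of the same length $\ell$.
For one of these epochs let $y=m_i/(\ell p_i)\le1/\eta$, and let $p_i'$ be the updated share.
By~\eqref{eq:share}, $p_i'/p_i\ge(1-\eta^2)(1+\eta^2y)$.
Since $\eta\le\frac12$ and $\eta^2y\le\eta$,
\[
\ln\frac{p_i'}{p_i}\ \ge\ \frac{\eta^2y}{1+\eta}-\eta^2(1+\eta).
\]
Over the $t$ epochs the left side sums to at most $\ln(1+1/\eta)\le1/\eta$.
So on this stretch $\sum m_i/p_i\le(1+\eta)^2t\ell+2\ell/\eta^3$.

The complete epochs of the trace split into such stretches, at most two for each length.
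An incomplete epoch adds at most $\ell^*/\eta$.
The sum in~\eqref{eq:rise} is therefore at most $(1+\eta)^2m+9\ell^*/\eta^3$.
Substituting $\ell^*\le\eta^4m$ bounds~\eqref{eq:rise} by $\big((1+O(\eta))\rho+3\big)m/K$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:load}.}
\emph{If a worker has lived through $T$ ticks, then the load of the items it owns, summed over these ticks, is $O(m\log D+\eta KT)$.}

\begin{proof}
Call the worker $A$. At a given tick, let $x$ be an item owned by $A$ whose representative $e$ is unpinned.
By Lemma~\ref{lem:local}, $e$ lies in the strip of $A$.
Each part of $A$ was a cell at the start of the current epoch, and the strip of each child was a cell just before the child was created.
We apply Lemma~\ref{lem:local} to these intervals throughout.
We also use the inequality $\ln(1+uv)\le\ln u+v$, valid for $u\ge1$ and $v\ge0$.

\emph{Case 1: $e$ arrived before the current epoch of $A$.}
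Let $x$ be the $i$-th item received by $A$.
The last closed epoch has length at least $i/(4D^4)$, and $e$ was lifted when it was closed.
So $x$ has capacity at least $1+i/(4D^4K)$.
For the rest of the life of $A$, the representative of $x$ remains older than the current epoch.
Hence it is neither chosen as a pivot nor spilled.
We apply~\eqref{eq:sum} from the first tick at which $x$ is in this case.
The total for Case~1 is at most
\[
\sum_{i=1}^m\ln\Big(1+\frac{4D^4KT}i\Big)\le\sum_{i=1}^m\Big(\ln\frac{4D^5m}i+\frac{\eta KT}m\Big)=O(m\log D)+\eta KT .
\]

In the remaining cases $e$ arrived in the current epoch, and hence so did $x$.
No live child received $e$, since that child would also have received $x$.
No expired child received $e$, since $e$ would have been spilled.
So $e$ is not in the lower or upper part. Thus $A$ is a sweeper, and $e$ lies in the window or in a band.

\emph{Case 2: $e$ lies in the window.}
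A round is in progress, and its fork did not receive $x$. So $x$ had arrived when the round started.
Its representative at that moment lay in the window.
That representative also belonged to the current epoch, since the group of an older item could not have passed to $e$.
So $x$ is one of the $M$ items counted at the start of the round, and it then got capacity at least $1+M/K$.
Its representative was not the pivot and has remained older than the fork, so it has stayed unpinned.
By~\eqref{eq:sum}, a round with $T'$ ticks contributes at most
\[
M\ln(1+KT'/M)\le M\ln D+\eta KT'.
\]
By~\eqref{eq:rounds}, the total for Case~2 is at most $2m\ln D+\eta KT$.

\emph{Case 3: $e$ lies in a band.}
We bound this load at each tick separately.

Suppose first that $x$ fell in the window when it arrived. We claim that $c(e)\ge G$.
The group of $x$ left the window in one of two ways.
It may have been inside an expelled interval, which was lifted by $G$.
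Or it may have been held by an endpoint of the window. That endpoint was later unpinned within the epoch, so it is a pivot of this epoch.
One side of this pivot was expelled and lifted by $G$, so it had capacity at least $G$ when it was unpinned.
After either event the representative of $x$ is never an item received by a sweeper in a band, because $x$ is not such an item.
So it is not pinned or spilled again in this epoch, and the claim follows.

If $e$ lies in a fresh band, then $e$ itself fell in the window, since items falling in a fresh band are spilled.
Again $c(e)\ge G$.
The epoch has at most $\ell$ items, so those treated so far have load at most $\ell/G=\eta K$.

Finally, suppose that $x$ fell outside the window and that $e$ lies in a band of a run $Q$.
The slot of this band did not receive $e$, so $e$ was present when the band was lifted, and $c(e)\ge g_Q$.
The band lies inside the window as it was when $Q$ began, and the endpoints of that window are still pinned.
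No group ever enters the window from outside, so $x$ must have arrived after $Q$ began.
There are at most $2|Q|$ such items.
By~\eqref{eq:geom}, their load over all runs is at most $\sum_Q2|Q|/g_Q\le8\eta K$.
The total for Case~3 is thus at most $9\eta KT$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:spill}.}
\emph{If the sketch has made $T$ ticks in all, then at most $F(q)+T$ items have their value and their position on opposite sides of $q$.}

\begin{proof}
Such an item has been spilled. We distinguish two cases according to its last spill.

Suppose that this spill was caused by the expiry of a sweeper.
That sweeper received the item, and its strip contains $q$.
Consider the expired sweepers whose strips contain $q$ and that have no expired ancestor.
Together they received all items of this kind.
Their lifetimes are disjoint, because the live workers whose strips contain $q$ form a path in the tree.
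Each of them lived through as many ticks as it received items.
So there are at most $T$ such items.

Otherwise the item fell in a fresh band containing $q$.
A sweeper expels $q$ at most once.
After that, $q$ lies in one of its fresh bands for at most $b-1\le G$ further items.
The expulsion itself raised $F(q)$ by at least $G$.
Summing over all sweepers, there are at most $F(q)$ items of this kind.
\end{proof}

\end{document}
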